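\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbbm 1}
\newcommand{\pp}{\mathfrak p}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[The almost sure central limit theorem for GARCH processes]{A remark on the almost sure central limit theorem for stationary GARCH processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_n$ be the centered and normalized sum of the first $n$ squares of a stationary GARCH($1,1$) process with $\E X_0^4<\infty$. Taberner-Ortiz and Denker showed that logarithmic averages along a single sample path approximate the distribution of $T_n$ almost surely. We give a short proof which uses no association, no covariance estimate and no previously known central limit theorem. Up to a boundary term the sum is a Brownian motion read at a random clock, and the ergodic theorem is applied once to the clock and once to the motion. The method also covers GARCH($p,q$) processes, augmented processes and stable resampling.
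\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

The GARCH processes of Bollerslev \cite{Bo} are the standard model for time series with changing volatility. Fix $a_0>0$, $a_1,b_1\ge 0$ and an i.i.d.\ sequence $(\xi_n)_{n\in\mathbb Z}$. A GARCH($1,1$) process $(X_n)_{n\in\mathbb Z}$ with volatility $\sigma_n>0$ is specified by
\begin{align}
&\E\xi_0=0,\qquad \E\xi_0^2=1,\label{eq:xi}\\
&X_n=\sigma_n\xi_n,\label{eq:X}\\
&\sigma_{n+1}^2=a_0+a_1X_n^2+b_1\sigma_n^2.\label{eq:rec}
\end{align}
Its stationary version, when there is one, is given by (see \cite{N})
\begin{equation}\label{eq:series}
\sigma_n^2=a_0\Bigl(1+\sum_{j=1}^\infty\prod_{i=1}^j(a_1\xi_{n-i}^2+b_1)\Bigr).
\end{equation}
Following \cite{TD}, we speak of an augmented GARCH($1,1$) process if in place of \eqref{eq:rec}
\begin{equation}\label{eq:aug}
\Lambda(\sigma_{n+1}^2)=\varphi(\Lambda(\sigma_n^2),\xi_n^2),
\end{equation}
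where $\Lambda:\mathbb R_+\to\mathbb R$ is strictly increasing and $\varphi:\mathbb R^2\to\mathbb R$ is measurable and nondecreasing in each variable. As usual, it is understood that $(\sigma_n,\xi_n)_{n\in\mathbb Z}$ is stationary and that the innovation $\xi_n$ is independent of $(\sigma_k,\xi_k)_{k<n}$.

Assume $\E X_0^4<\infty$ and put
$$\mu=\E X_0^2,\qquad S_n=\sum_{k=1}^n[X_k^2-\mu],\qquad T_n=\frac{S_n}{\sqrt n}.$$
Berkes et al.\ \cite{BHH} showed that $T_n$ is asymptotically normal for a GARCH($1,1$) process. The main theorem of Taberner-Ortiz and Denker \cite[Theorem 2.3]{TD}, from which they obtain confidence intervals for $\mu$, states that for every $t\in\mathbb R$
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\Bigl|\PP(T_n\le t)-\frac1{\log n}\sum_{k=1}^n\frac1k\one_{\{T_k\le t\}}\Bigr|=0\qquad\text{a.s.}
\end{equation}
Their proof has four parts: the squares $X_n^2$ are shown to be associated, the summability of their covariances is taken from \cite{BHH}, and then the central limit theorem \cite{NW} and the almost sure central limit theorem \cite{PS} for associated sequences are invoked. One could also pass to a martingale and invoke the martingale central limit theorem together with its almost sure version by Lifshits \cite{Li}; see \cite{CG} and \cite{MPP} for this route. Either way, the work is done inside two general limit theorems, each with its own proof.

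In this note both limits in \eqref{eq:main} are read off from one inequality between indicator functions, namely \eqref{eq:key} below. Apart from basic properties of Brownian motion we use only the ergodic theorem and Skorokhod's embedding of a single random variable. There is no blocking, no truncation, no variance bound and no passage to subsequences.

The ideas behind the proof are classical. The identity \eqref{eq:arma} is the ARMA form of the squares \cite{Bo}, an instance of Gordin's martingale decomposition \cite{G}. Limit theorems by embedding go back to Skorokhod and, for martingales, to Strassen \cite{S}; see the survey \cite{O}, which also discusses stationary embedding times. Obtaining logarithmic averages from the ergodicity of Brownian scaling is the idea of Brosamler \cite{Br} and Fisher \cite{F} for i.i.d.\ sums, and \cite{FT} treats the stable case. Our contribution is to combine these so that no estimates remain. Since $X_n^2-\sigma_n^2=\sigma_n^2(\xi_n^2-1)$, a single stopping rule, rescaled at each step, embeds the whole martingale. Since we compare events rather than paths, the clock needs no rate of convergence, and no strong approximation such as \cite{ABH} is required.

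The results are stated in Section \ref{sec:2}, and the complete proof of \eqref{eq:main} is Section \ref{sec:3}. The remaining sections are complements. Sections \ref{sec:4} and \ref{sec:5} recover the corresponding theorems of \cite{TD} for augmented processes and for resampling. Section \ref{sec:6} shows that the fourth moment cannot be dropped.

\section{Weak and almost sure approximations}\label{sec:2}

Let $\Phi_\tau$ denote the distribution function of the centered normal law with variance $\tau^2$, where $\Phi_0=\one_{[0,\infty)}$.

\begin{theorem}\label{theo:main}
Let $(X_n)_{n\in\mathbb Z}$ be a stationary GARCH($1,1$) process with $\E X_0^4<\infty$. Then $a_1+b_1<1$, and with
$$\kappa=\frac{1-b_1}{1-a_1-b_1},\qquad \tau^2=\kappa^2\,\E(\sigma_0^4)\Var(\xi_0^2)$$
we have for every $t\in\mathbb R$
\begin{equation}\label{eq:both}
\lim_{n\to\infty}\PP(T_n\le t)=\Phi_\tau(t)=\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1k\one_{\{T_k\le t\}}\qquad\text{a.s.}
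\end{equation}
In particular, \eqref{eq:main} holds.
\end{theorem}

\begin{remark}\label{rem:moment}
This comprises Theorems 2.1 and 2.3 of \cite{TD}. The condition $\E X_0^4<\infty$ is the standing assumption announced in the abstract of \cite{TD}, and it is used in the proof there, which starts from the covariances of the $X_n^2$. The two statements themselves list only $X_0\in L_2$ and $\xi_0\in L_4$. Under these conditions alone \eqref{eq:main} is false, as shown in Section \ref{sec:6}.
\end{remark}

\begin{theorem}\label{theo:aug}
Let $(X_n)_{n\in\mathbb Z}$ be an augmented GARCH($1,1$) process with $\E X_0^4<\infty$ and $\sum_{k\ge0}\Cov(X_0^2,X_k^2)<\infty$. Then \eqref{eq:both} and \eqref{eq:main} hold for every $t\in\mathbb R$, with $\tau^2=\sum_{k\in\mathbb Z}\Cov(X_0^2,X_k^2)$.
\end{theorem}

This comprises Theorems 2.4 and 2.5 of \cite{TD}, where the sum defining the variance has to be read as two-sided.

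\section{Time change}\label{sec:3}

By a \emph{motion of order} $\pp$ we mean a standard Brownian motion if $\pp=2$, and a L\'evy process $L$ with $\E e^{iuL(s)}=e^{-s|u|^{\pp}}$ if $0<\pp<2$. Only $\pp=2$ is needed before Section \ref{sec:5}.

\begin{remark}\label{rem:facts}
Besides the strong Markov property, we use three textbook facts (see \cite{Bi}, \cite{K}).
\begin{enumerate}
\item \emph{Ergodic theorem.} For an invertible measure preserving map or a measurable measure preserving flow, the forward and the backward time averages of an integrable function both converge a.s.\ to its conditional expectation given the invariant sets. For the shift of an i.i.d.\ sequence this limit is the expectation.
\item \emph{Scaling.} If $L$ is a motion of order $\pp$, so is $s^{-1/\pp}L(s\,\cdot)$ for $s>0$. For fixed $c>0$, the path is a.s.\ continuous at $c$ and the law of $L(c)$ has no atoms. An event which is determined by $L|_{[0,\varepsilon]}$ for every $\varepsilon>0$ has probability $0$ or $1$ (Blumenthal's law).
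\item \emph{Skorokhod embedding} \cite[Theorem 37.6]{Bi}. For every centered law $\nu$ with finite variance there is a stopping time $\theta_\nu=\theta_\nu(W)$ of Brownian motion $W$ such that $W(\theta_\nu)$ has law $\nu$ and $\E\theta_\nu=\int x^2\,d\nu$.
\end{enumerate}
\end{remark}

In the following proposition the clock $(C_n)$ may depend on $L$ in any way.

\begin{proposition}\label{prop:clock}
Let $L$ be a motion of order $\pp$, let $c>0$ be a constant, and let $C_n\ge0$ and $Q_n$ be random variables such that
$$C_n/n\to c\quad\text{and}\quad Q_n-n^{-1/\pp}L(C_n)\to0\qquad\text{a.s.}$$
Then for every $t\in\mathbb R$
$$\lim_{n\to\infty}\PP(Q_n\le t)=\PP(L(c)\le t)=\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1k\one_{\{Q_k\le t\}}\qquad\text{a.s.}$$
\end{proposition}

\begin{proof}
Fix $0<\delta<c$ and consider the events
$$A_s=\bigl\{s^{-1/\pp}L(sr)\le t-\delta\ \text{ for all } r\in[c-\delta,c+\delta]\bigr\},\qquad s>0.$$
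Scaling is a measure preserving flow in the time $\log s$. Hence $\PP(A_s)=\PP(A_1)$, and by the ergodic theorem
$$\frac1{\log n}\int_1^n\one_{A_s}\frac{ds}s\qquad\text{and}\qquad\frac1{\log n}\int_{1/n}^1\one_{A_s}\frac{ds}s$$
have the same almost sure limit. The limit of the second average is constant by Blumenthal's law, so both limits equal $\PP(A_1)$.

Almost surely, for all large $k$ and all $s\in[k,k+1)$, the ratio $r=C_k/s$ lies in $[c-\delta,c+\delta]$. On $A_s$ this gives $Q_k\le(t-\delta)(s/k)^{1/\pp}+o(1)=t-\delta+o(1)$, uniformly in $s$. Thus there is an a.s.\ finite random index $K$ such that
\begin{equation}\label{eq:key}
\one_{\{Q_k<t\}}\ge\one_{A_s}\qquad(k\ge K,\ k\le s<k+1).
\end{equation}
Taking expectations at $s=k$ gives $\PP(Q_k<t)\ge\PP(A_1)-\PP(K>k)$. From this, and from integrating \eqref{eq:key} against $ds/s$, we get
$$\liminf_{n\to\infty}\PP(Q_n<t)\ge\PP(A_1),\qquad
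\liminf_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1k\one_{\{Q_k<t\}}\ge\PP(A_1)\quad\text{a.s.}$$
Let $\delta\downarrow0$ along a sequence. Since $L$ is a.s.\ continuous at $c$, the bound $\PP(A_1)$ increases to $\PP(L(c)<t)$. The same argument for $-L$, $-Q_n$ and $-t$ gives the lower bound $\PP(L(c)>t)$ for the events $\{Q_k>t\}$. The two bounds add up to $1$ and $\sum_{k\le n}1/k\sim\log n$, so the claim follows.
\end{proof}

From now on we write $V_k=\sigma_k^2$ and $\eta_k=\xi_k^2$, so that $X_k^2=V_k\eta_k$. The two factors are independent, hence both are square integrable when $\E X_0^4<\infty$.

\begin{proof}[Proof of Theorem \ref{theo:main}]
Taking expectations in \eqref{eq:rec} gives $(1-a_1-b_1)\mu=a_0>0$. So $a_1+b_1<1$ and $\kappa\ge1$, and \eqref{eq:rec} can be rewritten as
$$(1-a_1-b_1)(X_k^2-\mu)=(1-b_1)V_k(\eta_k-1)+V_k-V_{k+1}.$$
We have $V_n=o(\sqrt n)$ a.s., because the averages of the $V_k^2$ converge to a finite limit. Summing over $k$ therefore yields
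\begin{equation}\label{eq:arma}
S_n=\kappa\sum_{k=1}^nV_k(\eta_k-1)+o(\sqrt n)\qquad\text{a.s.}
\end{equation}
If $\eta_0=1$ a.s., then $T_n=0$ by \eqref{eq:series} and \eqref{eq:both} is trivial. So assume $\tau>0$.

The assertion depends only on the law of $(\eta_k)$, so we may construct this sequence as we please. Take $(\eta_k)_{k\le0}$ and an independent Brownian motion $B$, and let $\theta$ be the stopping time which embeds the law of $\kappa(\xi_0^2-1)$. Put $C_0=0$. For $k=1,2,\dots$ define $V_k$ from $(\eta_j)_{j<k}$ by \eqref{eq:series}, and then
\begin{gather*}
W_k(s)=\frac{B(C_{k-1}+V_k^2s)-B(C_{k-1})}{V_k},\qquad \theta_k=\theta(W_k),\\
\eta_k=1+\frac{W_k(\theta_k)}\kappa,\qquad C_k=C_{k-1}+V_k^2\theta_k.
\end{gather*}
Let $(\mathcal G_s)$ be the usual filtration of $B$, with $(\eta_k)_{k\le0}$ included in $\mathcal G_0$. By induction, $C_{k-1}$ is a finite stopping time, and $V_k$ and all earlier $\eta_j,\theta_j$ are $\mathcal G_{C_{k-1}}$-measurable. By the strong Markov property and scaling, $W_k$ is a Brownian motion independent of $\mathcal G_{C_{k-1}}$. Hence the pairs $(\eta_k,\theta_k)$, $k\ge1$, are i.i.d.\ and independent of $\mathcal G_0$, and $(\eta_k)_{k\in\mathbb Z}$ has the required law. By construction
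$$\kappa\sum_{k=1}^nV_k(\eta_k-1)=B(C_n),\qquad C_n=\sum_{k=1}^nV_k^2\theta_k.$$
Adjoin variables $\theta_k$, $k\le0$, so that $(\eta_k,\theta_k)_{k\in\mathbb Z}$ is i.i.d. The ergodic theorem for this sequence gives $C_n/n\to\E(V_1^2)\,\E\theta_1=\tau^2$ a.s. In view of \eqref{eq:arma}, Proposition \ref{prop:clock} applies with $L=B$, $c=\tau^2$ and $Q_n=T_n$, and gives \eqref{eq:both}.
\end{proof}

\begin{remark}
The same proof covers GARCH($p,q$) processes, a case left aside in \cite{TD}. Let $V_k=a_0+\sum_{i=1}^pa_iX_{k-i}^2+\sum_{j=1}^qb_jV_{k-j}$ and $\E X_0^4<\infty$. The stationary $V_k$ is again a fixed function of $\eta_{k-1},\eta_{k-2},\dots$ (see \cite{BP}), which is all that we used of \eqref{eq:series}. Summing the recursion gives \eqref{eq:arma} with $\kappa=(1-\sum_jb_j)/(1-\sum_{i\ge1}a_i-\sum_jb_j)$, because each of the boundedly many boundary terms is $o(\sqrt n)$. The rest is unchanged.
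\end{remark}

\section{Augmented processes}\label{sec:4}

For augmented processes a substitute for the explicit identity \eqref{eq:arma} has to be found, and this takes some additional work. We use the series of projections of Gordin \cite{G} and Heyde \cite{H}. For monotone solutions of Poisson's equation, such as the function $g$ below, compare \cite{GI}. The only new tool is Chebyshev's inequality $\Cov(f_1(U),f_2(U))\ge0$ for two nondecreasing, or two nonincreasing, functions of one real random variable $U$.

\begin{proof}[Proof of Theorem \ref{theo:aug}]
Applying the generalized inverse of $\Lambda$ to \eqref{eq:aug} gives $V_{k+1}=\psi(V_k,\eta_k)$, where $\psi:[0,\infty]\times[0,\infty)\to[0,\infty]$ is nondecreasing in each variable. Let $V_k^v$, $k\ge0$, solve this recursion with $V_0^v=v$. Put $Z_k=X_k^2-\mu$ and $\mathcal F_n=\sigma(V_k,\eta_k:k\le n)$. The functions $m_k(v)=\E V_k^v-\mu$ are nondecreasing, and $m_k(V_0)=\E(Z_k|\mathcal F_{-1})$. The projections $\Delta_k=\E(Z_k|\mathcal F_0)-\E(Z_k|\mathcal F_{-1})$ are
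$$\Delta_0=V_0(\eta_0-1),\qquad \Delta_k=m_{k-1}(\psi(V_0,\eta_0))-m_k(V_0)\quad(k\ge1).$$
Given $V_0$, they are centered nondecreasing functions of $\eta_0$. Hence $\E\Delta_j\Delta_k\ge0$.

We first show that
\begin{equation}\label{eq:L1}
\sum_{k\ge0}\E|m_k(V_0)|<\infty.
\end{equation}
Let $m=m_k(V_0)$. Since $\E m=0$, there is $w\in\mathbb R$ with $(V_0-w)m\ge0$ a.s., and $\E m^+=\E m^-=\frac12\E|m|$. By Chebyshev's inequality,
\begin{align*}
\E Z_0Z_k&=\E\Delta_0\Delta_k+\E[(V_0-w)m]\\
&\ge\E[(V_0-w)^+m^+]+\E[(V_0-w)^-m^-]\ \ge\ \tfrac12\,\E|V_0-w|\;\E|m|.
\end{align*}
Now $\inf_w\E|V_0-w|>0$ unless $V_0$ is constant, in which case $m=0$. This proves \eqref{eq:L1}. It also shows that all covariances are nonnegative, so $\tau=0$ forces $T_n=0$. We may therefore assume $\tau>0$.

Next let $V'$ be a copy of $V_0$ independent of the whole process. By monotonicity,
$$\E|V_k-V_k^{V'}|=\E|m_k(V_0)-m_k(V')|\to0.$$
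Integrating out $V'$, we see that the $L_1$-distance from $V_k$ to the functions of $\eta_0,\dots,\eta_{k-1}$ tends to $0$. By stationarity there is a measurable $f$ with
\begin{equation}\label{eq:causal}
V_k=f(\eta_{k-1},\eta_{k-2},\dots)\qquad\text{a.s.}
\end{equation}
Thus $\bigcap_n\mathcal F_n$ is trivial, and expanding $Z_0$ and $Z_k$ into martingale differences gives $\E Z_0Z_k=\sum_{j\ge0}\E\Delta_j\Delta_{j+k}$ for $k\ge0$. Consequently $\sum_{j,k\ge0}\E\Delta_j\Delta_k=\tau^2$. All terms are nonnegative, so $\sum_k\Delta_k$ converges in $L_2$ and has second moment $\tau^2$. By \eqref{eq:L1} this sum equals $d(V_0,\eta_0)$, where
$$d(v,y)=vy-\mu+g(\psi(v,y))-g(v),\qquad g=\limsup_{n\to\infty}\sum_{k=0}^nm_k,$$
and $g(V_0)\in L_1$. Hence, for almost every value $v$ of $V_0$, the law $\nu(v)$ of $d(v,\eta_0)$ is centered and has finite variance. Moreover $d(v,\cdot)$ is strictly increasing where it is finite, because $g$ is nondecreasing and $v>0$. The substitute for \eqref{eq:arma} is
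$$S_n=\sum_{k=1}^nd(V_k,\eta_k)+g(V_1)-g(V_{n+1}).$$

Now repeat the construction of Section \ref{sec:3}, with \eqref{eq:causal} in place of \eqref{eq:series} and with
$$W_k=B(C_{k-1}+\cdot)-B(C_{k-1}),\qquad\theta_k=\theta_{\nu(V_k)}(W_k),\qquad C_k=C_{k-1}+\theta_k,$$
defining $\eta_k$ by $d(V_k,\eta_k)=W_k(\theta_k)$. Here we take Dubins' stopping times \cite{D}. They are limits of successive exit times from intervals whose endpoints are conditional means of $\nu$, so $\theta_\nu(W)$ is jointly measurable in $(\nu,W)$. Given $\mathcal G_{C_{k-1}}$, the variable $\eta_k$ has the law of $\xi_0^2$, and the law of the pair $(\eta_k,\theta_k)$ depends only on $V_k$. Let $H(v,y,\cdot)$ be the quantile function of $\theta_k$ given $V_k=v$, $\eta_k=y$. Then $(\theta_k)_{k\ge1}$ has the law of $(H(V_k,\eta_k,U_k))_{k\ge1}$, where the $U_k$ are i.i.d.\ uniform and independent of $(\eta_k)$. By \eqref{eq:causal} and the ergodic theorem, $C_n/n\to\E\, d(V_0,\eta_0)^2=\tau^2$ a.s.

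Proposition \ref{prop:clock} gives \eqref{eq:both} for
$$Q_n=\frac{B(C_n)+g(V_1)}{\sqrt n}=T_n+\frac{g(V_{n+1})}{\sqrt n}.$$
For $\varepsilon>0$ the event $E_k=\{|Q_k-T_k|>\varepsilon\}$ has probability $O(k^{-1/2})$ by Markov's inequality, so $\sum_kk^{-1}\one_{E_k}<\infty$ a.s. Outside $E_k$ we have $\one_{\{Q_k\le t-\varepsilon\}}\le\one_{\{T_k\le t\}}\le\one_{\{Q_k\le t+\varepsilon\}}$. Letting $\varepsilon\downarrow0$ along a sequence gives \eqref{eq:both} for $T_n$.
\end{proof}

\section{Resampling}\label{sec:5}

Let $(Y_k)_{k\ge1}$ be i.i.d.\ with $\E e^{iuY_1}=e^{-|u|^{\pp}}$, $0<\pp<2$, and independent of $(X_n)$. The resampled statistics of \cite{TD} are
$$I_n(h)=\frac1{n^{1/\pp}}\sum_{k=1}^nh(X_k)Y_k.$$
For these no embedding is needed. The clock is explicit: it is the discrete form of the inner clock of Rosi\'nski and Woyczy\'nski \cite{RW}.

\begin{theorem}\label{theo:res}
Let $(X_n)$ be stationary and ergodic, and let $c=\E|h(X_0)|^{\pp}<\infty$. Then for every $t\in\mathbb R$
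$$\lim_{n\to\infty}\PP(I_n(h)\le t)=\PP(c^{1/\pp}Y_1\le t)=\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1k\one_{\{I_k(h)\le t\}}\qquad\text{a.s.}$$
\end{theorem}

\begin{proof}
The case $c=0$ is trivial. Otherwise let $L$ be a motion of order $\pp$ independent of $(X_n)$, and put $C_n=\sum_{k=1}^n|h(X_k)|^{\pp}$. Given $(X_n)$, each of the sequences $(h(X_k)Y_k)_k$ and $(L(C_k)-L(C_{k-1}))_k$ has independent terms with Fourier transforms $\exp(-|h(X_k)|^{\pp}|u|^{\pp})$. So $(I_n(h))_n$ and $(n^{-1/\pp}L(C_n))_n$ have the same law. Since $C_n/n\to c$ a.s., Proposition \ref{prop:clock} applies.
\end{proof}

If $F_X$ is the distribution function of $X_0$, the stable integral $\int_0^1h\circ F_X^{-1}\,dL$ has Fourier transform $e^{-c|u|^{\pp}}$, which is that of $c^{1/\pp}Y_1$. Thus Theorem \ref{theo:res} contains Theorem 4.2 of \cite{TD}, where a moment of some order $r>\pp$ is assumed.

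\section{An example without fourth moment}\label{sec:6}

We finally justify Remark \ref{rem:moment}. Let $\ell$ be a large even integer, $a_0=a_1=1/\ell$ and $b_1=0$. Let $\xi_k$ take each of the values $\pm\ell^{3/2}$ with probability $\ell^{-3}/2$, and the value $0$ otherwise. The series \eqref{eq:series} then has a.s.\ finitely many nonzero terms and defines a stationary GARCH($1,1$) process. With $e_k=\one_{\{\xi_k\ne0\}}$,
$$X_k^2=\ell^2e_k(1+X_{k-1}^2)=\sum_{j\ge1}\ell^{2j}e_ke_{k-1}\cdots e_{k-j+1}.$$
The innovations are bounded and $\E X_0^2=\sum_{j\ge1}\ell^{-j}<\infty$. Put $N_j=\sum_{k=1}^ne_k\cdots e_{k-j+1}$. Then $S_n=\sum_j\ell^{2j}(N_j-\E N_j)$, where
$$\E N_j=n\ell^{-3j},\qquad \Var N_j\le\Bigl(1+2\sum_{i\ge1}\ell^{-3i}\Bigr)\E N_j\le(1+3\ell^{-3})\,\E N_j.$$
Take $n=\alpha\ell^{3m}$ with $\alpha\in\{\frac14,\frac12\}$ and $m\ge1$, so that $\E N_m=\alpha$. Bounding $\E|N_j-\E N_j|$ by $(2\E N_j)^{1/2}$ for $j<m$ and by $2\E N_j$ for $j>m$, we get
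$$\E\bigl|\ell^{-2m}S_n-(N_m-\alpha)\bigr|\le\sum_{i\ge1}(\ell^{-i/2}+\ell^{-i})=O(\ell^{-1/2}).$$
As $|N_m-\alpha|\ge\frac14$, Markov's inequality gives $\PP(T_n>0)=\PP(N_m\ge1)+O(\ell^{-1/2})$, uniformly in $m$. For $\alpha=\frac14$ we have $\PP(N_m\ge1)\le\frac14$, while for $\alpha=\frac12$
$$\PP(N_m\ge1)\ge\frac{(\E N_m)^2}{\E N_m^2}\ge\frac1{3+6\ell^{-3}}.$$
So for a sufficiently large fixed $\ell$,
$$\PP(T_n\le0)-\PP(T_{2n}\le0)\ge\tfrac1{20}\qquad\text{for all }n=\ell^{3m}/4,\ m\ge1.$$
The logarithmic averages up to $n$ and up to $2n$ differ by $O(1/\log n)$. Hence \eqref{eq:main} fails at $t=0$ on every sample path.

\end{document}
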